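# Greedy scenario removal in chance constrained stochastic programs: inconsistency, random limits and a remedy

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 90C15, Secondary 90C31, 60G55.
*Key words:* stochastic programming, chance constraints, r-concave measures, sampling and discarding, quantitative stability.

**Abstract**

Sample approximations of chance constrained programs with random right-hand side are nonconvex, and they are commonly treated by discarding scenarios greedily. This method is shown to be inconsistent. Suppose that there are at least two random rows, that the distribution is r-concave, and that the optimal production level is unique, lies in the interior of the support and is a point where the cost has a nonzero gradient. Then the excess cost of the greedy solution does not vanish as the sample grows, and no bounded look-ahead changes this.

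For linear costs $c>0$ and nondegenerate normal distributions, the greedy solution converges in law to a random point. As the probability level tends to one, this point divides the risk among the rows in proportion to $\sqrt{c_i\sigma_iE_i}$, where the $\sigma_i$ are the standard deviations and the $E_i$ are independent exponential variables. The optimal proportions are $c_i\sigma_i$. For these programs and levels above $1/2$, a look-ahead of $\ell=o(n)$ out of $n$ scenarios is consistent if and only if $\ell\to\infty$. A suitable look-ahead achieves the Hölder rate $1/2$ in the Kolmogorov distance in almost linear time.

## 1 Introduction

We consider the chance constrained program

$$\min\{g(x)\mid x\in X,\ F_\mu(h(x))\ge p\}.\tag{1}$$

Here $g$ is convex on $\mathbb R^m$, $X$ is closed and convex, $h:\mathbb R^m\to\mathbb R^s$ has concave components, $p\in(0,1)$, and $F_\mu$ is the distribution function of a random demand $\xi$ with law $\mu$. The least cost of covering a demand $y$ is the convex, nondecreasing function $\pi(y)=\inf\{g(x)\mid x\in X,\ h(x)\ge y\}$. Hence (1) has the same optimal value $\varphi(\mu)$ as

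$$\min\{\pi(y)\mid F_\mu(y)\ge p\}.\tag{2}$$

When $\mu$ is replaced by the empirical measure $\mu_n$ of independent scenarios $\xi^1,\dots,\xi^n$, the task is to discard $k=\lfloor(1-p)n\rfloor$ of them in the best way:

$$\min\Big\{\pi\big(\max_{j\in S}\xi^j\big)\ \Big|\ S\subseteq\{1,\dots,n\},\ |S|=n-k\Big\}.\tag{3}$$

The maximum is taken componentwise.

Stability theory justifies this replacement. For r-concave $\mu$ and under a strong convexity condition, Henrion and Römisch [8], [9] proved that (2) has a unique solution $y_*$ and that perturbed solutions approach it with Hölder rate $1/2$ in the Kolmogorov distance $d_K(\mu,\nu)=\sup_y|F_\mu(y)-F_\nu(y)|$. They also stress that the perturbed programs lose convexity. Their estimate concerns exact minimizers, and (3) is NP-hard already for linear $\pi$ when $s$ is part of the input [10].

The standard substitute is greedy removal: discard the scenario whose removal lowers the cost most, and repeat this $k$ times (see [3], [5], [12]). The *feasibility* of solutions obtained by discarding is well understood [3], [5], [15], [4]. The comparison of *costs* with (1) in [5], however, assumes optimal removal. To our knowledge, it has not been decided whether greedy solutions approach the solution of (2) as $n\to\infty$.

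In the present paper we show that they do not, describe their limit, and determine what has to be changed. The dimension $s$ is fixed in all limits.

- Theorem 2.2 proves inconsistency for $s\ge2$ and r-concave $\mu$, whenever $y_*$ is unique, is interior to the support and $\pi$ has a nonzero gradient there. It covers every fixed look-ahead.
- Theorem 2.5 proves convergence in law to a random limit, for linear costs and regular densities with asymptotically independent tails. The limit is explicit as $p\uparrow1$. Corollary 2.6 treats normal distributions.
- Theorem 2.8 assumes linear costs and a smooth $F_\mu$ that is concave above $y_*$ and strongly concave near it. It shows that any unbounded look-ahead of size $o(n)$ restores consistency, and that the rate $1/2$ of [8] can be reached with $O(sn\log n)$ operations.

The failure has a simple cause. Neighbouring scenario values in a row are typically about $1/n$ apart, but a few pairs are only about $1/n^2$ apart. A row led by such a pair offers almost no gain, and it is passed over for a positive fraction of the whole run. The outcome is thus decided by a few accidents, whatever the sample size.

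This mechanism resembles invasion percolation [18], and Poisson limits for close groups of sample points are classical [16]. Comparing whole blocks of observations is the idea of the peeling method in [7], analysed in [13]. The proof of Theorem 2.8 uses a monotone comparison of the kind familiar from [17].

## 2 Stability of greedy solutions

We assume throughout that $\mu$ has a density. We write $F=F_\mu$, and $f_i$, $f_{ij}$ for the one- and two-dimensional marginal densities. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, $e_i$ are the unit vectors and $\mathbf 1=(1,\dots,1)$. Scenarios have pairwise distinct values in each row, as is almost surely the case. The letter $C$ denotes constants that depend only on the program and, where it is fixed, on the look-ahead.

Let $S_t$ be the set of scenarios retained after $t$ removals and $y^t$ their componentwise maximum. The scenario attaining $y_i^t$ *leads* row $i$. Given an integer $\ell\ge1$, let $d_i^t$ be the difference between the largest and the $(\ell+1)$-th largest value of $S_t$ in row $i$. A *removal rule with look-ahead $\ell$* removes one leading scenario in each step, as long as $|S_t|>\ell$, subject to one requirement. If the removed scenario leads row $a$ and no other row, then

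$$\pi(y^t-d^t_ae_a)\le\pi(y^t-d^t_ie_i)\qquad(i=1,\dots,s).\tag{4}$$

The output is $\hat y_n=y^k$, where we suppose $\ell<n-k$.

Greedy removal, with ties resolved in any way among leading scenarios, is such a rule with $\ell=1$. For general $\ell$, the *standard rule* removes the leader of the first row $a$ that satisfies (4). For linear $\pi$ it takes $O(sn\log n)$ operations, since after sorting the rows into linked lists each step takes $O(s)$.

For every rule, $y^t$ is nonincreasing and $S_t$ consists exactly of the scenarios $\le y^t$. Therefore

$$|F(y^t)-(1-t/n)|\le d_K(\mu,\mu_n).\tag{5}$$

The right-hand side tends to zero almost surely and is $O_P(n^{-1/2})$.

A *cluster in row $i$* is a set of $\ell+1$ scenarios. Its *apex* $z$ is their componentwise maximum, and its *position* is $z_i$. Given a vector $c>0$, its *width* is $c_i$ times the range of their $i$-th coordinates. We shall use the inequality of Mallows [11], which states that multinomial counts satisfy $P(N_b\le \ell\text{ for all }b)\le\prod_bP(N_b\le \ell)$.

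Our first result says that the iterates miss any prescribed regular point.

**Proposition 2.1** *Let $s\ge2$, let $\ell$ be fixed, and let $\bar y\in\mathbb R^s$ satisfy the following conditions:*

*(i) The density of $\mu$ is continuous and positive near $\bar y$, and $f_i$, $f_{ij}$ are bounded near $\bar y_i$ and $(\bar y_i,\bar y_j)$, respectively.*

*(ii) $\pi$ is finite near $\bar y$ and differentiable at $\bar y$, with $c:=\nabla\pi(\bar y)>0$.*

*Then every removal rule with look-ahead $\ell$ satisfies*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ P\Big(\min_{t\le k}\|y^t-\bar y\|\le\varepsilon\Big)=0.$$

**Proof:**
Choose $\delta_0>0$ such that (i) holds within distance $2\delta_0$ of $\bar y$. Call a scenario *$i$-private* if $\xi_j<\bar y_j-\delta_0$ for all $j\ne i$. There is $\kappa>0$ such that a scenario is $i$-private with $\xi_i\in I$ with probability at least $\kappa|I|$, for every interval $I$ within distance $\delta_0$ of $\bar y_i$.

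Fix $M\ge1$ and $R\in\mathbb N$, and put $\theta=2^{1/(R+1)}$. The subgradients of a convex function are continuous at a point of differentiability. Hence, for small $\delta\in(0,\delta_0/3)$,

$$\theta^{-1/2}c_id\le\pi(y)-\pi(y-de_i)\le\theta^{1/2}c_id\qquad(\|y-\bar y\|\le\delta,\ 0\le d\le\delta).\tag{6}$$

Let $\varepsilon<\delta/3$ and define $u$ by $\delta n^{\ell+1}u^\ell=M$. Let $\mathcal C$ be the family of all clusters, in any row $i$, with width at most $2u$ and position within $\delta$ of $\bar y_i$. Consider the following events.

(a) Some scenario is not $\le\bar y+\delta\mathbf 1$. Moreover, each row $i$ has a cluster of width at most $u$ whose members are $i$-private and satisfy $\delta/3<\xi_i-\bar y_i<2\delta/3$.

(b) $|\mathcal C|\le R$.

(c) No member of a cluster of $\mathcal C$ in a row $i$ satisfies $|\xi_j-\bar y_j|\le2\delta$ for some $j\neq i$.

(d) No cluster of $\mathcal C$ in a row $i$ has its position within $\varepsilon$ of $\bar y_i$.

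For (a), cut the interval in question into bins of length $u/c_i$. Since $nu\to0$, each bin contains at least $\ell+1$ private scenarios with probability at least $(nu)^{\ell+1}/C$. By Mallows' inequality, (a) fails with probability at most $se^{-M/C}+o(1)$.

The expected number of clusters of $\mathcal C$ with position in an interval $I$ is at most $Cn^{\ell+1}u^\ell|I|=CM|I|/\delta$. Using the bound on $f_{ij}$ for one member, the expected number violating (c) is at most $CM\delta$. So the probability that one of (a)–(d) fails is at most

$$se^{-M/C}+CM/R+CM\delta+CM\varepsilon/\delta+o(1).$$

This vanishes if we let $n\to\infty$, $\varepsilon\downarrow0$, $\delta\downarrow0$, $R\to\infty$ and $M\to\infty$, in this order. It remains to show that, for large $n$, the events (a)–(d) exclude $\|y^T-\bar y\|\le\varepsilon$. Suppose that such a time $T$ exists.

By (b), one of the $R+1$ intervals $(u\theta^j,u\theta^{j+1}]$, $0\le j\le R$, contains no width of a cluster in $\mathcal C$. Denote it by $(v,\theta v]$. Let $t_0\ge1$ be the first time with $y^{t_0}\le\bar y+\delta\mathbf 1$. For $t_0\le t\le T$ we have $\|y^t-\bar y\|\le\delta$, and we call row $i$ *blocked* at such a time if $c_id_i^t\le v$. By the choice of $v$, a row with $c_id_i^t\le\theta v$ is blocked.

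The top $\ell+1$ scenarios of a blocked row $a$ form a cluster in $\mathcal C$, and the row stays blocked until one of them is removed. By (c), that scenario then leads row $a$ only. So (4) and (6) give $c_i\min(d_i^t,\delta)\le\theta v$ for all $i$. For large $n$ this means that all rows are blocked at that moment. By (c), the removal affects none of the other blocking clusters. Consequently, the number of blocked rows can decrease only from $s$ to $s-1$.

Choose $a$ with $y_a^{t_0-1}>\bar y_a+\delta$, and consider the private cluster of row $a$ from (a). Its members lead no row before time $t_0$, and no row other than $a$ up to time $T$. They have all been removed by time $T$. When the first of them is removed, row $a$ is blocked, and hence all rows are. It follows that at least $s-1\ge1$ rows are blocked at time $T$. This contradicts (d). □

We can now state the inconsistency theorem. We use the following facts about r-concave measures (Borell [2]). Their distribution functions are quasi-concave, their marginals are r-concave, and their densities are continuous and positive in the interior of the support.

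**Theorem 2.2** *Let $s\ge2$, let $\mu$ be r-concave for some $r>-\infty$, and assume that*

*(i) program (2) has a unique solution $y_*$;*

*(ii) $y_*$ is an interior point of the support of $\mu$;*

*(iii) $\pi$ is finite near $y_*$ and differentiable at $y_*$, with $\nabla\pi(y_*)\ne0$.*

*Then greedy removal, and every removal rule with a fixed look-ahead, satisfies*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ P\big(\pi(\hat y_n)\le\varphi(\mu)+\varepsilon\big)=0.$$

**Proof:**
By (ii), condition (i) of Proposition 2.1 holds at $y_*$. In particular, $F$ is Lipschitz near $y_*$ and increases there at a positive rate in each coordinate. Hence $y_*+t(Ae_i-\mathbf 1)$ is feasible for large $A$ and small $t>0$. For $c=\nabla\pi(y_*)\ge0$, optimality gives $Ac_i\ge\sum_jc_j>0$. So Proposition 2.1 applies at $y_*$.

The sets $Z_\varepsilon=\{y\mid\pi(y)\le\varphi(\mu)+\varepsilon,\ F(y)\ge p-\varepsilon\}$ are convex and contain $y_*$. Let $\rho>0$ be small. If all of them met the sphere of radius $\rho$ around $y_*$, compactness and continuity would produce a second solution of (2). Thus $Z_\varepsilon$ lies in the ball of radius $\rho$ for small $\varepsilon$. Since $F(\hat y_n)\to p$ by (5), the assertion follows from Proposition 2.1. □

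Uniqueness of $y_*$ is established in the proof of Theorem 2.5 in [8], under conditions (i)–(iv) of that theorem. Our condition (iii) says that the multiplier of the constraint $h(x)\ge y_*$ is unique and nonzero.

**Example 2.3** Take the unperturbed program of Example 2.10 in [8]. There $\mu$ is uniform on $[0,1]^2$, $\pi(y)=y_1+y_2$ on the square, and $p=1/4$. The exact solutions of (3) converge to $y_*=(1/2,1/2)$. By Theorem 2.2, the greedy solutions do not, although the program is symmetric.

On the other hand, if $s=1$ or $\pi(y)=\max_iy_i$, greedy removal solves (3) exactly. Hence neither $s\ge2$ nor differentiability can be dropped.

From now on the cost is linear, $\pi(y)=\langle c,y\rangle$ with $c>0$. Then (4) reads $c_ad_a^t\ge c_id_i^t$. We call clusters $P_1,\dots,P_s$ in the rows $1,\dots,s$ *compatible* if, for all $i\ne j$, the $j$-th coordinate of the apex of $P_i$ is smaller than the position of $P_j$. The next lemma underlies both remaining theorems.

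**Lemma 2.4** *Suppose that $S_t$ contains compatible clusters $P_1,\dots,P_s$ of width at most $w$. Let $t'\ge t$ be the last time at which all their members are retained. Then, for every $i$, $y_i^{t'}$ is at least the position of $P_i$, and $c_id_i^{t'}\le w$.*

**Proof:**
The first assertion is clear. The scenario removed next belongs to some $P_a$. By compatibility it leads row $a$ only, so it is the top member of $P_a$. Hence $c_ad_a^{t'}\le w$, and (4) gives the rest. □

To describe the limit of greedy solutions, we put

$$\Lambda_i(u)=c_i^{-\ell}\int_u^\infty f_i(v)^{\ell+1}\,dv,\qquad\Lambda(y)=(\Lambda_1(y_1),\dots,\Lambda_s(y_s)).$$

We denote by $E=(E_1,\dots,E_s)$ a vector of independent standard exponential variables.

**Theorem 2.5** *Let $s\ge2$, let $\ell$ be fixed, and assume that*

*(i) the density of $\mu$ is continuous and positive on an open, possibly unbounded box $D$ with upper corner $b$, and vanishes elsewhere;*

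*(ii) all $f_i$ and $f_{ij}$ are bounded, and $\pi(y)=\langle c,y\rangle$ on $D$ with $c>0$;*

*(iii) $P(\Lambda_j(\xi_j)\le A\Lambda_i(u)\mid\xi_i=u)\to0$ as $u\uparrow b_i$, for all $i\ne j$ and $A>0$ (asymptotic independence).*

*a) For each $p\in(0,1)$, $\hat y_n$ converges in law to a random point $Y_p$ of the surface $\{F=p\}$. The law of $Y_p$ is absolutely continuous with respect to surface measure, and it is the same for all rules with look-ahead $\ell$.*

*b) As $p\uparrow1$, the vector $\Lambda(Y_p)/\sum_i\Lambda_i(Y_{p,i})$ converges in law to $E/\sum_iE_i$, that is, to the uniform distribution on the unit simplex.*

The proof is given in Appendix B. Condition (iii) obviously holds for independent components. It also holds for nondegenerate normal distributions. There the result is best expressed through the *risk shares* $\beta_i(y)=P(\xi_i>y_i)/(1-p)$.

**Corollary 2.6** *Let $s\ge2$, let $\ell$ be fixed, let the cost be linear with $c>0$, and let $\mu$ be nondegenerate normal with standard deviations $\sigma_i$. Put $\omega_i=c_i\sigma_i/\sum_jc_j\sigma_j$. Then Theorem 2.5 applies. As $p\uparrow1$, the optimal shares $\beta(y_*)$ converge to $\omega$, whereas $\beta(Y_p)$ converges in law to the vector $B$ with*

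$$B_i=\frac{(\omega_i^\ell E_i)^{1/(\ell+1)}}{\sum_j(\omega_j^\ell E_j)^{1/(\ell+1)}}.$$

**Proof:**
We may assume that the mean is zero. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $u_i=y_i/\sigma_i$. Mills' ratio gives

$$\Lambda_i(y_i)\sim\frac{u_i^\ell\,\bar\Phi(u_i)^{\ell+1}}{(\ell+1)(c_i\sigma_i)^\ell}\qquad(u_i\to\infty).\tag{7}$$

In particular, $u_j/u_i\to1$ if $\Lambda_j(y_j)/\Lambda_i(y_i)$ stays in a compact subset of $(0,\infty)$. Given $\xi_i=y_i$, the variable $\xi_j/\sigma_j$ has variance at most one and mean $\rho_{ij}u_i$, where the correlation $\rho_{ij}$ is less than one. This proves condition (iii).

On $\{F=p\}$ we have $u_i\ge u:=\Phi^{-1}(p)$. Two given rows are then both violated with probability at most $\bar\Phi(u\sqrt{2/(1+\rho_{ij})})=o(1-p)$. Hence $\sum_i\beta_i(y)\to1$ uniformly on this surface. Together with (7) and Theorem 2.5 b), this yields the limit of $\beta(Y_p)$.

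Put $v_i=u(u_i-u)$. The cost is an increasing affine function of $\sum_i\omega_iv_i$, and $\beta_i=e^{-v_i}(1+o(1))$ uniformly for bounded $v_i$. The point with $\beta=\omega$ is feasible by Boole's inequality. So the numbers $v_i\ge0$ stay bounded at $y_*$. Every limit point of $\beta(y_*)$ therefore lies in the unit simplex and satisfies $\sum\omega_i\log\beta_i\ge\sum\omega_i\log\omega_i$. This forces $\beta=\omega$. □

**Example 2.7** The expansion in the last proof also measures the loss. As $p\uparrow1$, the cost of $Y_p$ equals the optimal cost for the smaller risk $\Theta_p(1-p)$, where $\Theta_p$ converges in law to

$$\Theta=\prod_i(B_i/\omega_i)^{\omega_i}<1.$$

Let $\ell=1$. For two rows of equal weight, $P(B_1\le x)=x^2/(x^2+(1-x)^2)$. So one row receives at least twice the risk of the other with probability $2/5$.

For $s$ rows of equal weight, the law of large numbers shows that $\Theta\to e^{-\gamma/2}/\Gamma(3/2)\approx0.85$ as $s\to\infty$, where $\gamma$ is Euler's constant. If $\omega_1=1/2$ and the other weights are equal, then $B_1$ is of order $s^{-1/2}$ and $\Theta$ is of order $s^{-1/4}$. Thus greedy removal can waste almost the entire risk budget.

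We turn to the remedy. Part a) of the next theorem is deterministic. Part b) requires no minimal speed of growth of the look-ahead.

**Theorem 2.8** *Assume that*

*(i) $\pi(y)=\langle c,y\rangle$ with $c>0$, and $y_*$ solves (2);*

*(ii) the $f_i$ are bounded, and $F$ is concave with Lipschitz gradient on $\{y>y_*-\delta_0\mathbf 1\}$ for some $\delta_0>0$;*

*(iii) $F$ is strongly concave near $y_*$.*

*Then the following statements hold for every removal rule with look-ahead $\ell$.*

*a) There are $L,\delta>0$, depending only on the program, such that for any $n$ scenarios with distinct values in each row and with empirical measure $\nu$,*

$$\|\hat y_n-y_*\|\le L\eta\qquad\text{whenever}\qquad\eta:=\frac\ell n+\frac n\ell\,d_K(\mu,\nu)<\delta.$$

*b) For independent scenarios with law $\mu$, if $\ell\to\infty$ and $\ell/n\to0$, then*

$$\|\hat y_n-y_*\|=O_P\Big(\sqrt{\frac{\log\ell}{\ell}}+\frac\ell n\Big).$$

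**Proof:**
We have $F(y_*)=p$ and, by concavity, $\nabla F(y_*)\ne0$. Hence $\nabla F(y_*)=\lambda c$ with $\lambda>0$. For small $w,\zeta>0$ consider two properties of the scenarios.

(A) Each row $i$ has a cluster of width at most $w$ whose members satisfy $\xi_i>y_{*i}$ and $\xi_j\le y_{*j}$ for $j\ne i$.

(B) The apex $z$ of each cluster of width at most $w$, in any row $j$, satisfies $F(z)-F(z-we_j/c_j)\ge(1-\zeta)\lambda w$.

We claim that they imply

$$\|\hat y_n-y_*\|\le C\big(\zeta+w+|F(\hat y_n)-p|\big)\tag{8}$$

whenever the bracket is small enough.

The clusters in (A) are compatible. By Lemma 2.4 there is an iterate $y>y_*$ at which every row is led by a cluster of width at most $w$. Increments of a distribution function in one coordinate are nondecreasing in the others. So the inequality in (B) holds with $y$ in place of $z$, for all $j$. By (ii),

$$\partial_jF(y)\ge\lambda c_j-C(\zeta+w)\qquad(j=1,\dots,s).$$

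Put $d=\|y-y_*\|$. By (ii) and (iii), there is a constant $\rho>0$ with

$$-C(\zeta+w)d\le\langle\nabla F(y)-\nabla F(y_*),y-y_*\rangle\le-\rho\,d\min(1,d).$$

Thus $d\le C(\zeta+w)$. The iterates $y$ and $\hat y_n$ are comparable, and all partial derivatives of $F$ are bounded away from zero near $y_*$. Hence $\|\hat y_n-y\|\le C|F(\hat y_n)-F(y)|$ when the right-hand side is small. This proves (8).

Let $H_i(u)=\{\xi\mid u<\xi_i\le u+w/c_i,\ \xi_j\le y_{*j}\ (j\ne i)\}$. By (ii), there is a constant $L_0$ such that, for all $\eta'>0$,

$$\mu(H_i(u))\ge(\lambda-L_0\eta')w\qquad\text{if}\quad y_{*i}\le u\le y_{*i}+\eta'-w/c_i.\tag{9}$$

*a)* Put $\alpha=(\ell+1)/n$, so that $\alpha\le2\eta$ and $d_K(\mu,\nu)\le\eta\alpha$. Let $w=(1+A\eta)\alpha/\lambda$. For a large constant $A$ and small $\eta$, (9) gives $\mu(H_i(y_{*i}))\ge(1+2\eta)\alpha$. Then $\nu(H_i(y_{*i}))\ge\alpha$, which gives (A).

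Every cluster has $\nu$-mass $\alpha$, and $F$ is continuous. So the increment in (B) is at least $(1-2\eta)\alpha$, and (B) holds with $\zeta=(A+2)\eta$. The assertion follows from (5) and (8).

*b)* Fix a large $M$ and now put $\eta=\sqrt{(\log\ell)/\ell}+2M\ell/n$. Let $T(q)=P(\mathrm{Bin}(n-1,q)\ge\ell)$. An integer mean of a binomial law is a median, so there is $q\le\ell/(n-1)$ with

$$T(q)=\frac{M\ell}{\eta n}\le\frac12.$$

Define $w$ by $(\lambda-L_0\eta)w=q$. For $N\sim\mathrm{Bin}(n,q)$ we have

$$nq\,T(q)=\mathbb E[N;N>\ell]\le(\ell+1+nq)P(N>\ell)\le4\ell\,P(N>\ell).$$

So each set $H_i(u)$ in (9), with $\eta'=\eta$, contains a cluster with probability at least $Mq/(4\eta)$. Since $\eta/q\ge M$, at least $c_i\lambda\eta/(4q)$ of these sets are disjoint when $M$ and $n$ are large. By Mallows' inequality, (A) fails with probability at most $\sum_i\exp(-c_i\lambda M/16)$.

To treat (B), let $x\in(0,1)$. On values $\ge\ell$, the likelihood ratio of $\mathrm{Bin}(n-1,(1-x)q)$ to $\mathrm{Bin}(n-1,q)$ is at most $(1-x)^\ell\exp\big(xq(n-1-\ell)/(1-q)\big)\le((1-x)e^x)^\ell$. Hence

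$$T((1-x)q)\le e^{-\ell x^2/2}\,T(q).\tag{10}$$

Fix a row $j$, and condition on one scenario, with value $u$ in this row. The slab $\{u-w/c_j\le\xi_j\le u\}$ has mass at most $Cw$. Cut each other axis into at most $C/\eta$ intervals, each carrying at most $\eta\lambda w/s$ of this mass. Rounding the coordinates $z_i$, $i\neq j$, of an apex up to the right endpoints of their intervals raises the increment in (B) by at most $\eta\lambda w$.

Put $A=\sqrt{s+3}$ and $\zeta=(A+1+L_0/\lambda)\eta$. Suppose that (B) fails for a cluster in row $j$ whose top member is our scenario. Then $\ell$ of the other scenarios lie in one of at most $(C/\eta)^{s-1}$ fixed sets, each of mass at most $(1-\zeta+\eta)\lambda w\le(1-A\eta)q$. By (10), the probability that (B) fails is at most

$$sn\,(C/\eta)^{s-1}\,\ell^{-A^2/2}\,\frac{M\ell}{\eta n}\le CM\ell^{-1/2}.$$

Finally, $w\le C\eta$ and $F(\hat y_n)-p=O_P(n^{-1/2})$. Since $M$ was arbitrary, (8) completes the proof. □

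If $d_K(\mu,\nu)\le\varepsilon$ with $\varepsilon$ small, then $1/n\le2\varepsilon$, and the choice $\ell=\lceil n\sqrt\varepsilon\,\rceil$ in a) gives an error $O(\sqrt\varepsilon)$. This is the rate obtained in [8] for exact minimizers. For independent scenarios it amounts to $n^{-1/4}$. Part b) with $\ell\sim n^{2/3}(\log n)^{1/3}$ improves this to $((\log n)/n)^{1/3}$.

**Corollary 2.9** *Let $s\ge2$, let the cost be linear with $c>0$, let $\mu$ be nondegenerate normal, and let $p>1/2$. Then the assumptions of Theorem 2.8 are satisfied. Removal rules with look-ahead $\ell_n=o(n)$ give $\hat y_n\to y_*$ in probability if and only if $\ell_n\to\infty$.*

**Proof:**
A solution $y_*$ exists because the feasible set is closed and bounded below. The second derivatives of $F$ are bounded. By Ehrhard's inequality [6], $G=\Phi^{-1}\circ F$ is concave.

Let $F(y)>1/2$ and $v\ne0$, and put $|v|=(|v_1|,\dots,|v_s|)$. The mixed second derivatives of $F$ are nonnegative, so at $y$

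$$v^T\nabla^2F\,v\le|v|^T\nabla^2F\,|v|\le-G\,\Phi'(G)\,\langle\nabla G,|v|\rangle^2<0.$$

This verifies (ii) and (iii) of Theorem 2.8, and sufficiency follows. If $\ell_n\not\to\infty$, apply Proposition 2.1 along a subsequence on which $\ell_n$ is constant. □

Our results do not cover methods that remove a best subset of several scenarios at once, or that put scenarios back. The last example shows that, for random coefficients, no order of removal that ignores $p$ can be consistent at all levels.

**Example 2.10** Consider the constraint $P(\langle a,x\rangle\ge a_0)\ge p$, where $(a,a_0)$ has a positive density on $\mathbb R^{m+1}$. Let $x_1$ and $x_2$ be optimal for two levels $p_1>p_2$, with the constraint active.

Suppose that scenarios are removed in an order that does not depend on the level. Then the decisions obtained for $p_1$ and $p_2$ both satisfy all scenarios retained at level $p_2$. If they converged in probability to $x_1$ and $x_2$, the uniform law of large numbers for pairs of half-spaces would give

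$$P(\langle a,x_1\rangle\ge a_0,\ \langle a,x_2\rangle\ge a_0)\ge p_2=P(\langle a,x_2\rangle\ge a_0).$$

This is impossible, because distinct half-spaces through the origin are not nested. Hence such a method converges to an optimal decision with active constraint for at most one level.

## Appendix A: Narrow clusters

Here we collect two facts about the sample under the assumptions of Theorem 2.5.

The *size* of a cluster of width $w$ is $\tau=n^{\ell+1}w^\ell/\ell!$. We define a finite measure $\varrho_i$ on $D$ as follows. Choose $u$ according to $c_i^{-\ell}f_i(u)^{\ell+1}du$, and let $z$ be the componentwise maximum of $\ell+1$ independent draws from the law of $\xi$ given $\xi_i=u$.

Under $\varrho_i$, the variable $\Lambda_i(z_i)$ has density one on its range. The pair $(z_i,z_j)$ has a density bounded by $(\ell+1)c_i^{-\ell}f_i^\ell f_{ij}$. By (i), for each $y\in D$ there is $\kappa>0$ with $\varrho_i(z<y,\ z_i>y_i-\delta)\ge\kappa\delta$ for small $\delta$. By (iii) and dominated convergence,

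$$\varrho_i\big(\Lambda_i(z_i)\le\varepsilon,\ \Lambda_j(z_j)\le\varepsilon\big)=o(\varepsilon)\qquad(\varepsilon\downarrow0,\ j\ne i).\tag{11}$$

**Lemma A.1** *The point process of the triples (row, apex, size) of all clusters converges in law to the Poisson process $\Pi$ with intensity $\varrho_i(dz)\,d\tau$ in row $i$. The state space is $\{1,\dots,s\}\times[-\infty,\infty]^s\times[0,\infty)$.*

**Proof:**
Fix $\tau$, and let $w=O(n^{-1-1/\ell})$ be the corresponding width. Given $y$, let $\psi\le f_i$ be the density of $\xi_i$ on the event $\{\xi_j\le y_j\ (j\ne i)\}$. The expected number of clusters in row $i$ with size at most $\tau$ and apex $\le y$ is

$$n\binom{n-1}{\ell}\int_{-\infty}^{y_i}\psi(u)\Big(\int_{u-w/c_i}^u\psi\Big)^\ell du\ \longrightarrow\ \tau c_i^{-\ell}\int_{-\infty}^{y_i}\psi^{\ell+1}=\tau\varrho_i(z\le y).$$

Next we count overlapping pairs of clusters of size at most $\tau$. In one row, pairs covering $j\ge\ell+2$ scenarios have expected number $O(n^jw^{j-1})=O(n^{-1/\ell})$. In different rows, pairs sharing $j\ge1$ scenarios have expected number $O(n^{2\ell+2-j}w^{2\ell})=O(1/n)$, since the two-dimensional marginal densities are bounded. The sum of the products of the individual probabilities over overlapping pairs is $O(1/n)$ as well. Each cluster is independent of the family of clusters disjoint from it.

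By the Chen–Stein bound ([1], Theorem 1), the distance in total variation between any count of these clusters and the Poisson law with the same mean is at most a constant times the three sums just estimated. So means and void probabilities converge on finite unions of rectangles. This implies convergence to the simple point process $\Pi$ ([14], Proposition 3.22). □

Call a scenario *visible* in row $i$ at time $t$ if it is among the $\ell+1$ largest of $S_t$ in this row. Put $v^t=y^t-d^t$ and $v^{-1}=(\infty,\dots,\infty)$. The vectors $v^t$ are nonincreasing.

**Lemma A.2** *Let $q<q'$ be points of $D$, and run the standard rule. Let $N$ be the number of scenarios $\le q'$ that are visible in two rows at some time $t$ with $v^t>q$. Then $\mathbb EN$ is bounded in $n$.*

**Proof:**
Fix rows $j\ne a$. For scenario $\iota$, form the union of the intervals $[v_a^t,v_a^{t-1}]$ over all $t$ such that $v^{t-1}>q$ and $\iota$ is visible in row $j$ at time $t$. Let $J^\iota$ be its intersection with $[q_a,q_a']$. Then $\sum_\iota|J^\iota|\le(\ell+1)(q'_a-q_a)$, and by symmetry $\mathbb E|J^1|=O(1/n)$.

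The standard rule uses only visible values. Hence, if $\xi^1_i<q_i$ for all $i\ne j$, the set $J^1$ depends only on $u=\xi_j^1$ and the other scenarios. Denote it by $J(u)$. On this event, $\xi_j^1$ has a density bounded below on $[q_j,q_j']$. Therefore

$$\int_{q_j}^{q_j'}\mathbb E|J(u)|\,du=O(1/n).$$

Now suppose that scenario 1 is counted in $N$, and let $t$ be the first time it is visible in two rows. We can name two such rows $j$ and $a$ so that before time $t$ it was visible in no row other than $j$.

Lower its coordinates $i\ne j$ below $q_i$. This changes no visible value before time $t$, and so no decision. It does not increase $v_a^t$, and the scenario is still visible in row $j$ at time $t$. It follows that the original coordinates satisfy $\xi_j^1\in[q_j,q_j']$ and $\xi_a^1\in J(\xi_j^1)$. Since $f_{ja}$ is bounded, this event has probability $O(1/n)$. We sum over $j$, $a$ and the scenarios. □

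## Appendix B: Proof of Theorem 2.5

### Convergence of the iterates (part a)

By Lemma A.1 and Skorokhod's representation, we may assume that the cluster processes converge to $\Pi$ and that $d_K(\mu,\mu_n)\to0$, both almost surely. We shall show that $\hat y_n$ then converges almost surely to a limit determined by $\Pi$.

Almost surely, the points of $\Pi$ have distinct, non-integer sizes, and their apexes differ in every coordinate. Let $\tau$ be different from all these sizes. For large $n$, the clusters of size less than $\tau$ correspond one-to-one to the finitely many points of $\Pi$ of size less than $\tau$, and their apexes and sizes converge. We give a point and its corresponding clusters the same name. A cluster is contained in $S_t$ exactly if its apex is $\le y^t$.

A *state* is a pair $(y,I)$ with $I\subseteq\{1,\dots,s\}$. A point of $\Pi$ is *alive* in this state if its apex satisfies $z\le y$ and $z_i<y_i$ for $i\in I$. The state is *attained* if, for every rule, there are times $t_n$ with two properties:

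- $y^{t_n}\to y$;
- each point of $\Pi$ is, for all large $n$, contained in $S_{t_n}$ if it is alive, and not contained in $S_{t_n}$ otherwise.

The initial state $(b,\emptyset)$ is attained with $t_n=0$. Since $F$ is strictly increasing in each coordinate on $D$, (5) shows that one additional step does not change the limit of $y^{t_n}$.

*Checkpoints.* Consider an attained state and a threshold $\tau$. In each row $i$, let $P_i$ be the alive point of size less than $\tau$ with the highest position. If these points exist and are compatible, we call the vector $K$ of their positions a *checkpoint*.

Apply Lemma 2.4 with $w$ the largest of their widths. At the time $t'$ of the lemma, the visible scenarios of row $i$ form a cluster of size less than $\tau$ whose position is at least that of $P_i$. For large $n$ this cluster must be $P_i$ itself. Thus $y^{t'}\to K$. By (4), the next step breaks the widest of these clusters, say $P_a$. So the state $(K,\{a\})$ is attained, and the $P_i$ with $i\ne a$ remain the visible scenarios of their rows.

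*Straight runs.* Continue from $(K,\{a\})$ with the same $\tau$. Let $u$ be the largest $a$-th apex coordinate among the $P_i$, $i\ne a$, and let it belong to $P_j$. There are two cases.

If row $a$ has an alive point of size less than $\tau$ and position above $u$, then the highest such point is compatible with the $P_i$, $i\ne a$. We obtain a new checkpoint, which differs from $K$ in coordinate $a$ only.

Otherwise, consider the first removal of a member of some $P_i$, $i\ne a$. If it led row $i$ only, then by (4) row $a$ would be led by a cluster of size less than $\tau$. Its position would be at least the $a$-th apex coordinate of $P_j$, which is impossible for large $n$. By compatibility, the removed scenario therefore leads row $a$. So it is the member of $P_j$ whose $a$-th coordinate tends to $u$. Let $y$ be $K$ with its $a$-th coordinate replaced by $u$. The state $(y,\{a,j\})$ is attained, and we call $y$ a *release point*.

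Each new checkpoint uses up one point of size less than $\tau$. Hence every checkpoint is followed by finitely many axis-parallel segments that end in a release point.

*Checkpoints near the initial state.* Let $P_i$ be the highest point of size less than $\tau$ in row $i$. For fixed $A$ and large $\tau$, it exists and satisfies $\Lambda_i(z_i)\le A/\tau$ with probability $1-e^{-A}$. By (11), with probability tending to one, no point of size less than $\tau$ in a row $i$ has both $\Lambda_i(z_i)\le A/\tau$ and $\Lambda_j(z_j)\le A/\tau$ for some $j\ne i$. So the $P_i$ are compatible with probability tending to one as $\tau\to\infty$, and their positions tend to $b$. Thus, almost surely, there are checkpoints arbitrarily close to $b$.

*Checkpoints near a release point.* Condition on finitely many points of $\Pi$ of smallest size. Let $y$ be any vector whose $i$-th coordinate is, for each $i$, the $i$-th apex coordinate of one of them. Put $\tau=8^N$ and $\delta=4^{-N}$, $N\in\mathbb N$, and consider two statements about the points of size less than $\tau$:

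- every row $i$ has such a point with $z<y$ and $z_i>y_i-\delta$;
- no such point in a row $i$ has both $z_i\in(y_i-\delta,y_i)$ and $z_j\in(y_j-\delta,y_j)$ for some $j\ne i$.

For large $N$, the properties of $\varrho_i$ show that they fail with probability at most $se^{-\kappa\tau\delta/2}+C\tau\delta^2$. This is summable in $N$. So, almost surely, both statements hold for all large $N$, for each of the countably many vectors $y$ of this form. These vectors include all release points.

In a state $(y,\{a,j\})$, the first statement places the highest alive points of rows $a$ and $j$ within $\delta$ of $y_a$ and $y_j$. The second makes these two points compatible with each other. For large $N$ they are also compatible with the points $P_i$ kept in the other rows. So there are checkpoints arbitrarily close to every release point.

*Finiteness.* Let $q<q'$ be points of $D$, and consider the release points $y<q'$ with $F(y)>\max_iP(\xi_i\le q_i)$. At each of them, for large $n$, the standard rule removes a scenario $\le q'$ that is visible in two rows. At that time $v^t>q$, because $F(v^t)\ge F(y^t)-s\ell/n-2d_K(\mu,\mu_n)$. Distinct release points give distinct scenarios. By Lemma A.2 and Fatou's lemma, their number is almost surely finite. We apply this to all rational $q$ and $q'$.

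*Conclusion.* Start at a checkpoint $K$ with $F(K)>p$, and follow the segments to the next release point. Suppose that $F>p$ there. Among the finitely many release points $\le K$ with $F>p$, take one with the smallest value of $F$. Restart from a nearby checkpoint with $F>p$. The next release point then has $F\le p$.

In either case we find an axis-parallel segment with attained endpoints $y\ge y'$ and $F(y)>p\ge F(y')$. By monotonicity of the iterates and (5), each limit point of $\hat y_n$ is comparable with $y$ and $y'$ and lies on $\{F=p\}$. So $\hat y_n$ converges to the unique point $Y_p$ of the segment with $F(Y_p)=p$. It does not depend on the rule.

Finally, $s-1$ coordinates of $Y_p$ are positions of points of $\Pi$ in distinct rows. The expected number of such $(s-1)$-tuples in a Lebesgue null set is zero. A set of surface measure zero has null coordinate projections, so the law of $Y_p$ is absolutely continuous. □

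### The limit for high probability levels (part b)

In the coordinates $(x,\tau)=(\Lambda_i(z_i),\tau)$, the rows of $\Pi$ are independent Poisson processes of unit intensity on strips. We extend them independently to $(0,\infty)^2$. Let $X_i(\tau)$ be the smallest $x$ among the points of row $i$ with size less than $\tau$. It is exponential with rate $\tau$. As $\tau$ decreases, the vector $X(\tau)$ increases in one coordinate at a time. Joining its successive values gives an increasing staircase $W$ that starts at the origin.

Put $H(x)=1-F(\Lambda^{-1}(x))$ on $\Lambda(D)$. This function is locally Lipschitz and strictly increasing in each coordinate. For $\alpha\in(0,1)$, the staircase meets $\{H=\alpha\}$ in a unique point $W_\alpha$. The random ray $R=\{uE\mid u>0\}$ meets it in a unique point $R_\alpha$. Both points depend continuously on $\alpha$. We show that they have the same law.

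Fix a row $a$ and $u>0$. The smallest size $\tau$ among the points of row $a$ with $x\le u$ is exponential with rate $u$. The staircase crosses the hyperplane $\{x_a=u\}$ at the point with coordinates $X_i(\tau)$, $i\ne a$. By independence of the rows, this point has the law of $uE/E_a$, which is where $R$ crosses the hyperplane. Integrating over $u$, we get

$$\mathbb E\int_W\psi\,dx_a=\mathbb E\int_R\psi\,dx_a$$

for all measurable $\psi\ge0$. The measure defined by either side is absolutely continuous. So $H$ is almost surely differentiable at almost every point of either curve in $\Lambda(D)$, and the chain rule yields

$$\int_0^1\mathbb E\psi(W_\alpha)\,d\alpha=\sum_a\mathbb E\int_{W\cap\Lambda(D)}\psi\,\partial_aH\,dx_a=\int_0^1\mathbb E\psi(R_\alpha)\,d\alpha.$$

Take for $\psi$ the product of a bounded continuous function and an arbitrary function of $H$. By continuity in $\alpha$, the points $W_\alpha$ and $R_\alpha$ have the same law for every $\alpha$. In particular, $W_\alpha$ divided by the sum of its coordinates has the law of $E/\sum_iE_i$.

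It remains to show that $P(\Lambda(Y_p)=W_{1-p})\to1$ as $p\uparrow1$. Define $\varepsilon$ by $H(\varepsilon\mathbf 1)=1-p$, so that $\varepsilon\to0$. Fix $A>1$ and consider the event on which

$$X(A/\varepsilon)<\varepsilon\mathbf 1<X(1/(A\varepsilon))\le A^2\varepsilon\mathbf 1,$$

and no point of size less than $A/\varepsilon$ in a row $i$ has both $\Lambda_i(z_i)\le A^2\varepsilon$ and $\Lambda_j(z_j)\le A^2\varepsilon$ for some $j\ne i$. By (11), its probability is at least $1-s(2e^{-A}+1/A)-o(1)$.

On this event, all vectors $\Lambda^{-1}(X(\tau))$ with $1/(A\varepsilon)\le\tau\le A/\varepsilon$ are checkpoints of the initial state. Two consecutive ones enclose the level $p$ and differ in one coordinate. As in the conclusion of part a), it follows that $\Lambda(Y_p)=W_{1-p}$. Letting $A\to\infty$ completes the proof. □
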